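# Bandwidth Allocation in Bounded Degree Trees: A (5/3 + ε)-Approximation for Demands Bounded Away from 1, and Optimality of 5/3 and 2 under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract** In the bandwidth allocation problem (BAP), weighted requests ask for bandwidth along paths of a tree whose edges have capacity 1, and a feasible set of maximum weight is sought. Bar-Yehuda, Beder, Cohen and Rawitz gave a randomized (2 + ε)-approximation algorithm for bounded degree trees. We give a deterministic (5/3 + ε)-approximation algorithm for bounded degree trees when all demands are at most a constant D < 1. For D < 1/2 its ratio is 1 + 2/⌈1/D⌉ + ε. Assuming the Small-Set Expansion Hypothesis and P ≠ NP, we prove that 5/3 is best possible for every D ∈ [1/2, 1), and that 2 is best possible for unrestricted demands. Both lower bounds hold in trees of maximum degree 3. In trees of unbounded degree they hold assuming only P ≠ NP.

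**Keywords** Approximation algorithms · Bandwidth allocation · Unsplittable flow · Bounded degree trees · Hardness of approximation

## 1 Introduction

### 1.1 The Problem

An instance of the *bandwidth allocation problem* (BAP) consists of a tree $T=(V,E)$ and a set $J$ of $n$ requests. Request $j$ has a nonempty path $P_j\subseteq E$, a demand $d_j\in[0,1]$ and a weight $w(j)\ge0$. A set of requests is *feasible* if the demands that it routes through each edge sum to at most 1. The objective is a feasible set of maximum weight. We write $\Delta$ for an upper bound on the degrees of $T$, and $D\in(0,1]$ for an upper bound on the demands.

### 1.2 Related Work

For BAP in the line, Bar-Noy et al. [2] obtained the ratio 3 and Calinescu et al. [5] obtained $2+\varepsilon$. The version with arbitrary capacities is the unsplittable flow problem (UFP). For UFP in the line, Batra et al. [4] gave approximation schemes for several variants, based on hierarchical decompositions and LP duality. Grandoni et al. gave a scheme that slightly exceeds the capacities [11], a $(5/3+\varepsilon)$-approximation algorithm [12], and finally a polynomial time approximation scheme (PTAS) [10].

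In trees, Garg et al. [9] proved that UFP is MAX SNP-hard. Chekuri et al. [6] bounded its integrality gap by 48 when no demand exceeds the smallest capacity. Harb [15] recently improved their bound for unit demands. Lewin-Eytan et al. [16] gave a 5-approximation algorithm for BAP in general trees.

The closest work is that of Bar-Yehuda et al. [3]. For BAP in bounded degree trees they obtained the ratio 3.542 deterministically and $2+\varepsilon$ with randomization. Their algorithms solve the large and the small demands separately and keep the better solution. We know of no later improvement on $2+\varepsilon$, even for $D=1/2$, and of no lower bound close to 2.

The Small-Set Expansion Hypothesis (SSEH), stated in Sect. 4.2, is due to Raghavendra and Steurer [17]; see also [18]. To our knowledge it remains open. Recursive composition has been used to amplify hardness by Halperin and Krauthgamer [14] in trees, and by Gupta et al. [13] in graphs of bounded treewidth.

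### 1.3 Our Results

Throughout, $k=\lceil 1/D\rceil$. Define $\tau$ and $\sigma$ by the following table.

| Demand bound | Upper bound $1+\tau$ | Lower bound $1+\sigma$ |
|---|---|---|
| $D=1$ | $2$ | $2$ |
| $1/2\le D<1$ | $5/3$ | $5/3$ |
| $D<1/2$ | $1+2/k$ | $1+1/k$ |

**Theorem 1** *For all constants $\Delta$, $D$ and $\varepsilon>0$, BAP has a deterministic polynomial time $(1+\tau+\varepsilon)$-approximation algorithm.*

**Theorem 2** *Assume SSEH and P ≠ NP. For every $D$ and $\varepsilon>0$, BAP with demands at most $D$ has no polynomial time $(1+\sigma-\varepsilon)$-approximation algorithm, even in trees of maximum degree 3.*

**Theorem 3** *In trees of unbounded degree, the lower bounds of Theorem 2 hold assuming only P ≠ NP.*

The lower bounds extend to randomized algorithms if P ≠ NP is replaced by NP ⊄ BPP.

Thus the ratio of [3] drops to $5/3+\varepsilon$ as soon as demands are bounded away from the capacity. For $D=1$, Theorem 1 only removes the randomness from [3], which is routine. Theorem 2 shows that, under SSEH, no smaller constant is possible in that case. Under its assumptions the approximation threshold therefore jumps from 1 at degree 2 [10] to 2 at degree 3. For $D<1/2$ our bounds do not meet, but they place the threshold at $1+\Theta(D)$.

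## 2 Preliminaries

In this section we fix notation, state two known results, and prove a rounding lemma.

### 2.1 Definitions and Notation

The tree is rooted, and $T_v$ is the vertex set of the subtree of $v$. Let $V_j$ be the vertex set of $P_j$. As in [3], $\mathrm{peak}(j)$ is the highest vertex of $V_j$, and $E(j)$ consists of the one or two edges of $P_j$ at the peak. A function applied to a set denotes the sum over that set.

For $x\in[0,1]^J$ let
$$\mathrm{load}(x,e)=\sum_{j:\,e\in P_j}d_jx_j,\qquad \mathrm{LOAD}(x)=\max_e \mathrm{load}(x,e).$$
Sets of requests are identified with their indicator vectors. We write $\mathrm{OPT}(c)$ for the maximum weight of a set with $\mathrm{LOAD}\le c$, and $\mathrm{OPT}=\mathrm{OPT}(1)$.

**Observation 1** *Let $Z\subseteq Y\subseteq J$. If $\mathrm{load}(Y,f)\le c$ for all $j\in Z$ and $f\in E(j)$, then $\mathrm{LOAD}(Z)\le c$.*

*Proof* Among the requests of $Z$ that use an edge $e$, let $j$ have the deepest peak. Let $f\in E(j)$ be the first edge on the way from that peak down to $e$, possibly $e$ itself. Every request of $Z$ that uses $e$ also uses $f$. ∎

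### 2.2 Narrow and Wide Requests

A request is *$\delta$-narrow* if $d_j\le\delta$, and *$\delta$-wide* otherwise.

**Fact 1** ([3, Sect. 3.1]) *For constant $\Delta$ and $\delta>0$, a maximum weight feasible set of $\delta$-wide requests can be computed in polynomial time.*

**Fact 2** ([6]) *In every BAP instance, $\max\{w\cdot x: x\in[0,1]^J,\ \mathrm{LOAD}(x)\le1\}\le 48\,\mathrm{OPT}$.*

The next lemma is a deterministic variant of the rounding in [3, 5].

**Lemma 1** *Let $x\in[0,1]^J$ be integral on the $\delta$-wide requests, and let $\beta\ge2\delta$. Suppose that every edge $e$ satisfies*

*(i) $\mathrm{load}(x,e)\le c-\beta$, or (ii) $\mathrm{load}(\mathrm{supp}\,x,e)\le c$.*

*Then a set $Z$ with $\mathrm{LOAD}(Z)\le c$ and $w(Z)\ge(1-8c\delta/\beta^2)\,w\cdot x$ can be found in deterministic polynomial time.*

*Proof* Put each $j$ in $Y$ independently with probability $x_j$. Let $Z$ consist of the $j\in Y$ such that $\mathrm{load}(Y,f)\le c$ for all $f\in E(j)$. By Observation 1, $\mathrm{LOAD}(Z)\le c$.

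Let $G_{j,f}=\sum_{i\ne j:\,f\in P_i}d_i(Y_i-x_i)$. Suppose that $j\in Y$ is rejected because of $f$. Then (ii) fails for $f$, so (i) holds. Since $d_j(1-x_j)\le\delta\le\beta/2$, we get $G_{j,f}>\beta/2$. Hence
$$w(Z)\ \ge\ \sum_j w(j)\,Y_j\Big(1-\frac4{\beta^2}\sum_{f\in E(j)\text{ satisfying (i)}}G_{j,f}^2\Big).$$
Each $G_{j,f}$ in this sum is independent of $Y_j$, and $\mathbb E[G_{j,f}^2]\le\delta\cdot\mathrm{load}(x,f)\le\delta c$. So the right side has expectation at least $(1-8c\delta/\beta^2)\,w\cdot x$. It is a cubic polynomial in $Y$, so the method of conditional expectations applies. ∎

## 3 The Approximation Algorithm

In this section we prove Theorem 1. We first show that giving up a $\tau$ fraction of the wide weight, and little else, leaves free capacity on every edge. We then show how to compete with solutions that leave free capacity. For the line this second step is known [11]. We carry it out for trees in Sects. 3.2 and 3.3.

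### 3.1 Creating Free Capacity

The following lemma is known from tree augmentation. The case $k=2$ is due to Cheriyan et al. [7]. We include the short proof.

**Lemma 2** *Every set $W$ of requests has a subset $C$ with $w(C)\le\tau\,w(W)$ such that each edge used by at least $k$ requests of $W$ is used by a request of $C$.*

*Proof* For $k=1$ take $C=W$. Otherwise split each path at its peak into at most two *branches*, and color in order of nondecreasing peak depth. An earlier branch that uses an edge of the current branch also uses all of its higher edges. So the sets of colors seen so far on the edges of the current branch are nested.

For $k=2$ we use three colors, and both branches of a request get the same color. On one branch, all color sets of size one coincide. Give the request a color that avoids these sets on both branches. Every edge with at least two requests then sees at least two colors. Let $C$ be the union of the two lightest color classes.

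For $k\ge3$ we color the branches separately with $k$ colors. Give each branch a color missing from the largest of its color sets of size less than $k$, if there is such a set. Every edge with at least $k$ requests then sees all colors. Each request has at most two colors, so for some color the requests having it weigh at most $(2/k)\,w(W)$. ∎

**Lemma 3** *Let $\varepsilon\in(0,1)$, $\gamma=1-(k-1)D>0$ and $0<\delta\le\varepsilon^3\gamma^2/32$. Let $S$ be feasible, and let $W$ be its set of $\delta$-wide requests. Then*
$$\mathrm{OPT}(1-\delta)\ge(1-\varepsilon)^2\big(w(S)-\tau\,w(W)\big).$$

*Proof* Take $C$ from Lemma 2. Let $x$ equal 1 on $W\setminus C$, $1-\varepsilon$ on $S\setminus W$, and 0 elsewhere. We apply Lemma 1 with $c=1-\delta$ and $\beta=\varepsilon\gamma/2$.

An edge used by $C$ satisfies (ii). On any other edge $e$, the load $a$ of $W$ is at most $(k-1)D=1-\gamma$. Therefore
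$$\mathrm{load}(x,e)\le a+(1-\varepsilon)(1-a)\le1-\varepsilon\gamma\le c-\beta,$$
which is (i). Finally, $8c\delta/\beta^2\le\varepsilon$ and $w\cdot x\ge(1-\varepsilon)(w(S)-w(C))$. ∎

### 3.2 Dynamic Programming for Trees of Bounded Light Depth

Fix $\eta\le1/6$ with $1/\eta$ a positive integer. Suppose that each vertex *prefers* at most one child, and call the edges to its other children *light*. A tree has *light depth at most $p$* if the preferences can be chosen so that every downward path has at most $p$ light edges.

**Lemma 4** *For constant $\Delta$, $p$ and $\eta$, in a tree of light depth at most $p$ one can find in polynomial time a set with $\mathrm{LOAD}\le1+3\eta$ and weight at least $(1-4\eta)\mathrm{OPT}$.*

Let $S$ be an optimal solution. Round all demands up to multiples of $\eta/n$. In the rest of this subsection demands are the rounded ones, so $\mathrm{LOAD}(S)\le1+\eta$. Put $U=1+2\eta$ and $\delta_0=\eta^3/16$.

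A *region* is a vertex set $R=T_t$, or $R=T_t\setminus T_u$ where $u$ is a proper descendant of $t$. Its *spine* is empty in the first case. In the second it is the path from $t$ to the parent of $u$. An edge or request is *inside* $R$ if all its vertices belong to $R$. A *profile* $c$ assigns one capacity to the spine edges and one to the other edges inside $R$. Both are multiples of $\eta/n$ in $[0,U]$.

Let $K$ be a constant chosen below. The table entry $\Pi(R,c)$ is the maximum of $w\cdot x+\sum_i\Pi(R_i,c_i)$ over the following choices:

1. a set $X\subseteq R$ with $1\le|X|\le K$, such that the components $R_1,R_2,\dots$ of $R\setminus X$ are regions;
2. a profile $c_i$ for each $R_i$;
3. values $x_j\in[0,1]$ for the requests inside $R$ that meet $X$, integral on the $\delta_0$-wide requests.

For every edge $e$ inside $R$, the choice must satisfy
$$\mathrm{load}(x,e)\le c(e),\qquad\text{and}\qquad \mathrm{load}(x,e)+c_i(e)\le c(e)\ \text{ if $e$ is inside }R_i.\tag{1}$$
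Taking $X=\{t\}$, $x=0$ and zero profiles is always allowed.

There are polynomially many entries, and each choice has at most $\Delta K$ components. Every request in item 3 uses an edge incident to $X$, so at most $\Delta KU/\delta_0$ wide requests are selected. We enumerate $X$, the profiles and these wide requests, and find the rest of $x$ by linear programming. Thus the table is computed in polynomial time. By (1), unfolding the entry $\Pi(V,U)$, whose profile is constantly $U$, gives a vector of weight $\Pi(V,U)$ with $\mathrm{LOAD}\le U$ that is integral on the wide requests.

The analysis uses a randomly shifted hierarchy, in the spirit of [4].

**Lemma 5** *For a suitable $K=K(\Delta,p,\eta)$ we have $\Pi(V,U)\ge(1-3\eta)\,w(S)$.*

*Proof* Assume $w(S)>0$. Define
$$\mu(v)=\frac{w(\{j\in S:\mathrm{peak}(j)=v\})}{2w(S)}+\frac1{2|V|},\qquad \mu^*(v)=\mu(v)+\sum_{u\text{ a light child of }v}\mu(T_u).$$
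Then $\mu(V)=1$ and $\mu^*(V)\le p+1$. The requests of $S$ that meet a given vertex have total demand at most $2\Delta$. Hence
$$\sum_{j\in S}d_j\,\mu^*(V_j)\le2\Delta(p+1).\tag{2}$$
Choose an integer $g$ with $2^g\ge16\Delta(p+1)/\eta^3$. Put $L=g/\eta$ and $K=2^{L+2}+1$.

*Separators.* Partition $[0,1)$ into half-open intervals of lengths $\mu(v)$, with the vertices in preorder. Pick $\alpha\in[0,1)$ uniformly. For $\ell\ge0$, a vertex is *hit at scale $\ell$* if its interval meets $\alpha+2^{-\ell}\mathbb Z$. No vertex is hit at a negative scale. Let $X_\ell$ consist of the vertices hit at scale $\ell$ and their pairwise lowest common ancestors (LCAs). These sets are closed under LCAs, increase with $\ell$, and eventually equal $V$. They have three further properties.

(a) $\Pr[v\in X_\ell]\le2^\ell\mu^*(v)$. Indeed, $v\in X_\ell$ requires a hit at $v$ or in the subtree of a light child of $v$.

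(b) Each component $R$ of $T-X_\ell$ is a region, and $\mu(R)\le2^{1-\ell}$. Indeed, two vertices of $X_\ell$ with parents in $R$ would have their LCA in $R$, so there is at most one such vertex. Thus $R$ is a region. It occupies at most two subintervals of $[0,1)$, and each has length at most $2^{-\ell}$.

(c) Such a component satisfies $|R\cap X_{\ell+L}|\le K$. Indeed, at most $2^{L+1}$ vertices of $R$ are hit at scale $\ell+L$. Add $u$ to them if $R=T_t\setminus T_u$. The LCA closure of the resulting set contains $R\cap X_{\ell+L}$ and has at most $K$ elements.

*The hierarchy.* Independently pick $s\in\{1,\dots,L\}$ uniformly, and let $\ell_i=iL-s$ for $i\ge0$. The *level $i$ regions* are the components of $T-X_{\ell_i}$. They form a finite hierarchy with root $V$. A set that occurs at several levels is counted separately at each.

Let $\lambda(j)$ be the least $\ell$ such that $V_j$ meets $X_\ell$, and let $i$ satisfy $\ell_i<\lambda(j)\le\ell_{i+1}$. Then $j$ is inside a level $i$ region, called its *home*. The *fringe* of $j$ consists of the at most two level $i+1$ regions that contain an endpoint of $P_j$.

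Discard $j\in S$ if $2^{\lambda(j)}\mu^*(V_j)\le\eta$ or if $\ell_{i+1}-\lambda(j)<g$. The first event has probability at most $\eta$, by (a) applied to the largest $\ell$ with $2^\ell\mu^*(V_j)\le\eta$. The second has probability $g/L=\eta$. Fix $\alpha$ and $s$ so that the remaining set $S'$ has weight at least $(1-2\eta)w(S)$. By (b), the fringe of $j\in S'$ has $\mu$-mass at most
$$4\cdot2^{-\ell_{i+1}}\le4\cdot2^{-g}\mu^*(V_j)/\eta.\tag{3}$$

*Crowded regions.* Let $B(R)$ be the set of $j\in S'$ whose fringe includes $R$ or an ancestor of $R$. Call $R$ *crowded* if $d(B(R))>\eta$. Descendants of crowded regions are crowded. Each vertex of a crowded region lies in the fringes of requests of total demand more than $\eta$. By (2) and (3), the union of the crowded regions therefore has $\mu$-mass at most
$$\frac1\eta\sum_{j\in S'}d_j\cdot\frac{4\cdot2^{-g}\mu^*(V_j)}{\eta}\le\frac{8\Delta(p+1)}{2^g\eta^2}\le\frac\eta2 .$$
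A request with a crowded home has its peak in this union, so these requests weigh at most $\eta\,w(S)$. Removing them from $S'$ leaves a set $S''$ with $w(S'')\ge(1-3\eta)w(S)$.

*Profiles.* Give each crowded region the zero profile. For an uncrowded level $i$ region $R$ and an edge $e$ inside it, let
$$A(R,e)=B(R)\cup\{j\in S': e\in P_j\text{ and the home of $j$ has level less than }i\},$$
and put $c_R(e)=U-d(A(R,e))$. This is nonnegative, since $d(A(R,e))\le\eta+(1+\eta)$. A request of $A(R,e)\setminus B(R)$ has no endpoint in $R$. It therefore enters and leaves $R$, and its edges inside $R$ are exactly the spine. So $c_R$ is a profile.

We show, from the bottom of the hierarchy upward, that $\Pi(R,c_R)$ is at least the weight of the requests of $S''$ inside $R$. If $R$ is crowded, that weight is zero. Otherwise let $X=R\cap X_{\ell_{i+1}}$, and let $Y$ be the set of requests of $S''$ with home $R$. If $X$ is empty, then $Y$ is empty, and the only child of $R$ is the same set with the same profile.

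If $X$ is nonempty, choose $X$, $x=Y$ and the profiles of the children. By (b) and (c), only (1) remains to be checked. For $e$ inside $R$, consider the disjoint union
$$A(R,e)\cup\{j\in Y:e\in P_j\}.$$
Its demand is at most $\eta+(1+\eta)=U$. This gives the first inequality of (1), and also the second for crowded children. If $e$ is inside an uncrowded child $R'$, the union is contained in $A(R',e)$, which gives the second inequality. This completes the induction, and the root has the constant profile $U$. ∎

*Proof of Lemma 4* Apply Lemma 1 to the vector obtained from the table, with $c=1+3\eta$, $\beta=\eta$ and $\delta=\delta_0$. At most an $\eta$ fraction of its weight is lost. Restoring the original demands does not increase any load. ∎

### 3.3 Reduction to Bounded Light Depth

Given nonnegative masses on the vertices of a rooted tree, let each internal vertex prefer a child at which a heaviest downward path starts. The preferred edges partition the vertices into paths. Each of them is a heaviest downward path from its top vertex. This is the standard *long path decomposition*, and we use it twice.

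**Lemma 6** *For constant $\Delta$ and $\eta$, one can find in polynomial time a set with $\mathrm{LOAD}\le1+4\eta$ and weight at least $(1-5\eta)\mathrm{OPT}$.*

*Proof* Solve the dual of the linear program in Fact 2. This gives $y_e,z_j\ge0$ with
$$w(j)\le z_j+d_j\,y(P_j)\ \text{ for all }j,\qquad \Lambda:=y(E)+z(J)\le48\,\mathrm{OPT}.$$
Let $a(v)$ be the $y$-value of the edge from $v$ to its parent, and 0 at the root. Take the long path decomposition for $a$, and contract its paths to obtain a rooted tree $\hat T$. Give a node $Q$ of $\hat T$ the mass
$$b(Q)=a(Q)+\sum_{Q'\text{ a child of }Q}a(Q')+\sum_{j:\,\mathrm{peak}(j)\in Q}z_j .$$
These masses sum to at most $2\Lambda$.

A path with its peak in $Q$ consists of edges of $Q$ and of at most two downward parts. Each part starts with the edge entering a child $Q'$, and so has $y$-value at most $a(Q')$. Summing the dual constraints gives
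$$w(Y)\le2b(Q)\quad\text{if }\mathrm{LOAD}(Y)\le2\text{ and all peaks of $Y$ lie in }Q.\tag{4}$$

*Cutting the tree.* Take the long path decomposition of $\hat T$ for $b$, and call its paths *chains*. The *rank* of a chain is the number of other chains on its way to the root. Let $N=384/\eta^2$. Choose a residue modulo $N$ such that the chains of positive rank with that residue have total mass at most $2\Lambda/N$. For each of them, cut the edge of $T$ that enters it from above. Call the resulting components *pieces*.

Each piece defines an instance. Its tree is the piece together with the cut edges that leave it downward. Its requests are those with their peak in the piece, truncated to this tree. Truncation does not change the $\mathrm{LOAD}$ of any set of these requests. The optima of these instances sum to at least $\mathrm{OPT}$.

These trees have light depth at most $2N$. To see this, let $v\in Q$ prefer the top vertex of the next path in the chain of $Q$ if that vertex is a child of $v$. Otherwise let it prefer its successor on $Q$. A downward path meets at most $N$ chains of the piece. It uses at most one light edge within each of them, and at most one on leaving each.

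Lemma 4 now gives a solution for each piece, with $\mathrm{LOAD}\le1+3\eta$. Their total weight is at least $(1-4\eta)\mathrm{OPT}$.

*Merging.* Accept the solution of the top piece, and process the other pieces from the top down. Consider a piece entered by the cut edge $f$, and let $\Gamma$ be its top chain. Call an edge of its tree *busy* if the requests accepted so far put load more than $\eta$ on it. Accept those requests of the piece's solution that use no busy edge. No request considered later uses an edge of this tree.

Every earlier request that uses such an edge also uses $f$. So a busy edge has load at most that of $f$, which is at most $1+4\eta$ by induction. Every other edge has load at most $\eta+(1+3\eta)$.

Each request through $f$ continues along a single downward path. Hence the busy edges form a subtree, rooted at the top of the piece, that is a union of at most $(1+4\eta)/\eta\le2/\eta$ downward paths from that vertex. Every rejected request has its peak on one of these paths. Each path projects to a downward path of $\hat T$ from the top of $\Gamma$, whose mass is at most $b(\Gamma)$. By (4), the weight rejected in this piece is at most $4b(\Gamma)/\eta$. The total rejected weight is thus at most $8\Lambda/(\eta N)\le\eta\,\mathrm{OPT}$. ∎

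### 3.4 Combining the Two Solutions

Given $\varepsilon\in(0,1)$, choose a rational $\delta$ as in Lemma 3, and choose $\eta\le\min\{\delta/4,\varepsilon/5\}$.

**Algorithm 1: Allocate$(J,w)$**

1. Let $S_1$ be an optimal feasible set of $\delta$-wide requests (Fact 1).
2. Delete the requests with $d_j>1-\delta$, and divide the other demands by $1-\delta$.
3. Let $S_2$ be the set given by Lemma 6 for the resulting instance.
4. Return the heavier of $S_1$ and $S_2$.

*Proof of Theorem 1* The set $S_2$ is feasible in the original instance because $(1-\delta)(1+4\eta)\le1$. Let $W$ be the $\delta$-wide part of an optimal solution. Then $w(S_1)\ge w(W)$. By Lemmas 6 and 3,
$$w(S_2)\ge(1-\varepsilon)\,\mathrm{OPT}(1-\delta)\ge(1-\varepsilon)^3\big(\mathrm{OPT}-\tau\,w(W)\big).$$
Hence $\tau\,w(S_1)+w(S_2)\ge(1-\varepsilon)^3\,\mathrm{OPT}$, and the ratio is at most $(1+\tau)/(1-\varepsilon)^3$. Rescaling $\varepsilon$ completes the proof. ∎

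## 4 Hardness of Approximation

In this section we prove Theorems 2 and 3 with one recursive construction. Each of its levels offers weight 1 in wide requests, and weight up to $\sigma$ in narrow requests that run down to the leaves. In a yes instance the narrow requests can be confined to so few subtrees that almost all wide requests survive. In a no instance they have to spread out, and on average a level yields little more than 1.

### 4.1 The Recursive Construction

A *gate* is a set of requests of total weight 1 on the three edges at a vertex that has a parent and two children.

- If $k=2$, it has one request for each pair of these edges, with demand $1/2$ and weight $1/3$.
- If $k\ne2$, it has $k$ requests on the parent edge, each with demand $1/k$ and weight $1/k$.

A whole gate is feasible. A subset of it that loads no edge to 1 has weight at most $1-\sigma$.

A *seed* consists of a rooted tree $H$ with $N\ge2$ leaves, called *ports*, a multiset $F$ of pairs of distinct ports, and positive integers $\rho$ and $m$. A pair *uses* the edges of the path between its ports. For a vector $q\in[0,1]^N$ indexed by the ports, let
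$$\mathrm{val}(q)=\max\Big\{\frac1m\sum_{ab\in F}y_{ab}\ :\ 0\le y_{ab}\le q_aq_b,\ \ \sum_{ab\text{ using }e}y_{ab}\le\rho\ \text{ for every edge $e$ of }H\Big\}.$$
We require every seed to satisfy $\mathrm{val}(q)\le1$ for all $q$.

Fix constants $0<\varepsilon<1/4$ and $0<\varphi\le\varepsilon^2/2$. Put $\theta=2\varphi/\varepsilon^2\le1$ and $h=\lceil\varepsilon/\varphi\rceil$.

- A seed is *good* if some $m$ pairs of $F$ together touch at most $\varphi N$ ports and use each edge at most $\rho$ times.
- A seed is *bad* if $\mathrm{val}(q)\le\varepsilon$ whenever the average entry of $q$ is at most $\theta$.

We define BAP instances $I_0,\dots,I_h$. The instance $I_0$ is a single vertex with no requests. To build $I_i$, start with $H$ and proceed as follows.

1. Give each port two children. Make each child the root of a copy of $I_{i-1}$ whose weights are divided by $2N$.
2. Place a gate at each port, with its weights divided by $N$.
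3. Let $M$ be the number of leaves below one port. For every $ab\in F$, every leaf below $a$ and every leaf below $b$, add $k$ identical *connectors*. These are requests on the path between the two leaves, with demand $1/(k\rho M^2)$ and weight $\sigma/(kmM^2)$.

All demands are at most $1/k\le D$. Since $h$ is constant, $I_h$ is built in polynomial time. If every vertex of $H$ has at most two children, the tree of $I_h$ has maximum degree 3.

**Lemma 7** *If the seed is good, then $\mathrm{OPT}\ge(1-2\varepsilon)(1+\sigma)h$ in $I_h$.*

*Proof* In $I_i$, accept all connectors of the $m$ pairs. They weigh $\sigma$ and load each edge of $H$ by at most 1. An edge below a port carries no more of them than the parent edge of that port. They avoid the gate edges and the subtrees of all untouched ports.

At each untouched port, accept the whole gate and optimal solutions of its two copies. The optima $o_i$ of the instances $I_i$ therefore satisfy
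$$o_i\ge\sigma+(1-\varphi)(1+o_{i-1})\ge(1-\varphi)(1+\sigma+o_{i-1}).$$
Thus $o_h\ge(1+\sigma)h(1-\varphi)^h\ge(1+\sigma)h(1-h\varphi)$, and $h\varphi\le2\varepsilon$. ∎

**Lemma 8** *If the seed is bad, then $\mathrm{OPT}\le(1+2\varepsilon)h$ in $I_h$.*

*Proof* Fix a feasible set $S$. Call an edge *blocked* if the gate requests in $S$ load it to 1. No connector of $S$ uses a blocked edge.

Let $C$ be a copy of $I_i$ within $I_h$. Let $q(C)$ be the fraction of its leaves that can be reached from its root without using a blocked edge. Let $v(C)$ be the weight of the requests of $C$ that lie in $S$, measured with the weights of $I_i$. We prove by induction on $i$ that
$$v(C)\le(1+\varepsilon)i+\frac2\theta\big(1-\max\{q(C),\theta\}\big).\tag{5}$$
For $i=0$ we have $v(C)=0$ and $q(C)=1$.

Let $i\ge1$. Call one of the $2N$ subcopies $C'$ *cut off* if the edge entering its root, or the parent edge of its port, is blocked. Let $\beta$ be the fraction of subcopies that are cut off. Put $\tilde q(C')=0$ if $C'$ is cut off, and $\tilde q(C')=q(C')$ otherwise. For a port $a$, let $q_a$ be the average of $\tilde q$ over its two subcopies. Then $q(C)$ is the average of the $q_a$, and also the average of the $\tilde q(C')$.

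The value $v(C)$ is the average of the $v(C')$ plus the weight that $S$ collects from the top level connectors and gates of $C$. We bound these two contributions.

- Let $y_{ab}$ be the number of accepted connectors of $ab$, divided by $kM^2$. Then $y_{ab}\le q_aq_b$, and feasibility of $S$ gives the edge constraints in the definition of val. So the connectors contribute at most $\sigma\,\mathrm{val}(q)$.
- The gates contribute at most 1. A gate that blocks an edge cuts off at least one of its two subcopies, so at most a $2\beta$ fraction of the gates block an edge. Hence the gates also contribute at most $1-\sigma+2\beta$.

*Case 1: $q(C)\le\theta$.* Since the seed is bad, the top level contributes at most $1+\varepsilon$. By induction, every subcopy has $v(C')\le(1+\varepsilon)(i-1)+\frac2\theta(1-\theta)$. This gives (5).

*Case 2: $q(C)>\theta$.* The top level contributes at most $\sigma+(1-\sigma+2\beta)=1+2\beta$. By induction, every subcopy satisfies
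$$v(C')+2\cdot\mathbf 1[C'\text{ is cut off}]\le(1+\varepsilon)(i-1)+\frac2\theta\big(1-\tilde q(C')\big).$$
For a subcopy that is cut off, this uses $\frac2\theta(1-\theta)+2=\frac2\theta$. Averaging over the subcopies and adding 1 gives (5).

For the whole instance, (5) yields $w(S)\le(1+\varepsilon)h+2/\theta$. Finally, $2/\theta=\varepsilon^2/\varphi\le\varepsilon h$. ∎

**Corollary 1** *Suppose that BAP with demands at most $D$ has a polynomial time algorithm with a constant ratio $r<1+\sigma$. Then there is an $\varepsilon\in(0,1/4)$ such that, for every constant $\varphi\le\varepsilon^2/2$, good seeds can be distinguished from bad seeds in polynomial time. For seeds whose tree is binary, an algorithm for maximum degree 3 suffices.*

*Proof* Choose $\varepsilon$ with $r(1+2\varepsilon)<(1-2\varepsilon)(1+\sigma)$. Run the algorithm on $I_h$, and test whether its output weighs more than $(1+2\varepsilon)h$. ∎

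### 4.2 Trees of Maximum Degree 3

In a $d$-regular graph, the *expansion* of a vertex set $X$ is the number of edges leaving $X$, divided by $d|X|$.

**Hypothesis** (SSEH [17, 18]) *For every $\zeta>0$ there is a $\varphi>0$ such that, given a regular graph on $\nu$ vertices, it is NP-hard to distinguish the following cases. Yes: some set of $\varphi\nu$ vertices has expansion at most $\zeta$. No: every set of $\varphi\nu$ vertices has expansion at least $1-\zeta$.*

We use SSEH only through the following densest subgraph problem, $\mathrm{DENSE}(\varphi,\xi)$. The input is a positive integer $m$ and a bipartite multigraph with sides $A$ and $B$ of size $\nu$, where $\kappa=\varphi\nu$ is an integer and $\kappa\ge2$. Let $m^*$ be the maximum number of edges between $\kappa$ vertices of $A$ and $\kappa$ vertices of $B$. The task is to distinguish $m^*\ge m$ from $m^*\le\xi m$. The link between SSEH and densest subgraphs is known [17]; we verify the form that we need.

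**Lemma 9** *Under SSEH, for every $\xi\in(0,1)$ there is a $\varphi$ such that $\mathrm{DENSE}(\varphi,\xi)$ is NP-hard.*

*Proof* Apply SSEH with $\zeta=\xi/12$. Instances with $\kappa<2$ have constant size and can be ignored. Take the bipartite double cover of the given $d$-regular graph, and let $m=\lceil d\kappa/2\rceil$. For a vertex set $X$, let $e(X)$ count the edges between its two copies.

In the yes case some set of size $\kappa$ has $e(X)\ge(1-\zeta)d\kappa\ge d\kappa/2$. So $m^*\ge m$.

In the no case $e(X)\le\zeta d\kappa$ whenever $|X|=\kappa$. Let $Y$ be the union of the two sets that attain $m^*$, viewed in the original graph. A random $\kappa$-subset of $Y$ contains both ends of a given edge within $Y$ with probability at least $\frac{\kappa(\kappa-1)}{2\kappa(2\kappa-1)}\ge\frac16$. Hence $m^*\le e(Y)\le6\zeta d\kappa\le\xi m$. ∎

*Proof of Theorem 2* Suppose that a constant ratio below $1+\sigma$ is achievable in trees of maximum degree 3. Take $\varepsilon$ from Corollary 1, and let $\xi=\varepsilon^5/16$. We solve $\mathrm{DENSE}(\varphi,\xi)$ in polynomial time for every constant $\varphi$. By Lemma 9 this gives P = NP. Let $F$ be the multiset of edges of the input.

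Suppose first that $\varphi>\varepsilon^2/2$. Choosing the two vertex sets at random shows that $m^*\ge\varphi^2|F|$. So a no instance has $|F|\le\xi m/\varphi^2<m$, while a yes instance has $|F|\ge m$. Counting the edges decides the problem.

Now suppose that $\varphi\le\varepsilon^2/2$. Let $H$ have a root with two children. One is the root of a binary tree with leaf set $A$, and the other is the root of a binary tree with leaf set $B$. Use the pairs $F$ and set $\rho=m$. Every pair uses the edges at the root, so $\mathrm{val}\le1$ and this is a seed. A yes instance gives a good seed.

Consider a no instance and a vector $q$ with average at most $\theta$. Put $t=4/\varepsilon^2$. On each side the entries of $q$ sum to at most $2\nu\theta=t\kappa$. So on each side $q/t$ is a convex combination of indicator vectors of sets of size at most $\kappa$. By bilinearity,
$$\sum_{ab\in F}q_aq_b\le t^2m^*\le t^2\xi m=\varepsilon m.$$
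The seed is therefore bad, and Corollary 1 distinguishes the two cases. ∎

### 4.3 Trees of Unbounded Degree

We use the hardness of label cover [1, 8, 19]. An instance is a biregular bipartite graph whose vertices are variables. Each edge is a constraint, given by a set of allowed pairs of labels from an alphabet $\Sigma$. For every $\xi>0$ there is a constant size $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\xi$ fraction of the constraints.

We may assume that the graph is regular. To achieve this, replace each variable by as many copies as there are variables on the opposite side, and impose each constraint on all pairs of copies. Selecting a random copy of each variable shows that the optimal fraction is unchanged.

*Proof of Theorem 3* Suppose that a constant ratio below $1+\sigma$ is achievable, and take $\varepsilon$ from Corollary 1. Let $\xi=\varepsilon^7/128$. Consider a $d$-regular label cover instance with $\nu$ variables and $m=d\nu/2$ constraints. Add unused labels so that $\varphi=1/|\Sigma|\le\varepsilon^2/2$.

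The root of $H$ has one child for each variable $u$. The children of $u$ are the ports $(u,a)$ for $a\in\Sigma$. For every constraint $uv$ and every allowed pair $(a,b)$, put the pair of ports $(u,a),(v,b)$ in $F$. Set $\rho=d$. Each pair uses two of the $\nu$ edges at the root, so $\mathrm{val}\le1$. A labeling that satisfies all constraints shows that the seed is good.

Consider a no instance and a vector $q$ with average at most $\theta$. Its entries sum to at most $2\nu/\varepsilon^2$. Put $t=8/\varepsilon^3$, and call a variable *heavy* if the entries at its ports sum to more than $t$. At most $\varepsilon\nu/4$ variables are heavy. By the constraints on the root edges, the pairs at heavy variables have total $y$-value at most $d\varepsilon\nu/4=\varepsilon m/2$.

Independently give each other variable $u$ the label $a$ with probability $q_{(u,a)}/t$, and complete the labeling arbitrarily. The expected number of satisfied constraints is at most $\xi m$. So the products $q_{(u,a)}q_{(v,b)}$ over the remaining pairs sum to at most $t^2\xi m=\varepsilon m/2$.

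Hence $\mathrm{val}(q)\le\varepsilon$ and the seed is bad. Corollary 1 now gives P = NP. ∎

## References

1. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45(3) (1998)
2. Bar-Noy, A., Bar-Yehuda, R., Freund, A., Naor, J., Schieber, B.: A unified approach to approximating resource allocation and scheduling. J. ACM 48(5) (2001)
3. Bar-Yehuda, R., Beder, M., Cohen, Y., Rawitz, D.: Resource allocation in bounded degree trees. Algorithmica 54(1) (2009)
4. Batra, J., Garg, N., Kumar, A., Mömke, T., Wiese, A.: New approximation schemes for unsplittable flow on a path. In: SODA (2015)
5. Calinescu, G., Chakrabarti, A., Karloff, H.J., Rabani, Y.: Improved approximation algorithms for resource allocation. In: IPCO (2002)
6. Chekuri, C., Mydlarz, M., Shepherd, F.B.: Multicommodity demand flow in a tree and packing integer programs. ACM Trans. Algorithms 3(3) (2007)
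7. Cheriyan, J., Jordán, T., Ravi, R.: On 2-coverings and 2-packings of laminar families. In: ESA (1999)
8. Feige, U.: A threshold of ln n for approximating set cover. J. ACM 45(4) (1998)
9. Garg, N., Vazirani, V.V., Yannakakis, M.: Primal-dual approximation algorithms for integral flow and multicut in trees. Algorithmica 18(1) (1997)
10. Grandoni, F., Mömke, T., Wiese, A.: A PTAS for unsplittable flow on a path. In: STOC (2022)
11. Grandoni, F., Mömke, T., Wiese, A., Zhou, H.: To augment or not to augment: solving unsplittable flow on a path by creating slack. In: SODA (2017)
12. Grandoni, F., Mömke, T., Wiese, A., Zhou, H.: A (5/3 + ε)-approximation for unsplittable flow on a path: placing small tasks into boxes. In: STOC (2018)
13. Gupta, A., Talwar, K., Witmer, D.: Sparsest cut on bounded treewidth graphs: algorithms and hardness results. In: STOC (2013)
14. Halperin, E., Krauthgamer, R.: Polylogarithmic inapproximability. In: STOC (2003)
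15. Harb, E.: Improved integrality gap for multicommodity flow on trees. arXiv:2609.07949 (2026)
16. Lewin-Eytan, L., Naor, J., Orda, A.: Admission control in networks with advance reservations. Algorithmica 40(4) (2004)
17. Raghavendra, P., Steurer, D.: Graph expansion and the unique games conjecture. In: STOC (2010)
18. Raghavendra, P., Steurer, D., Tulsiani, M.: Reductions between expansion problems. In: CCC (2012)
19. Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27(3) (1998)
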